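# Uniform central limit theorems for cross-validated kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\hat p_n$ be the kernel density estimator on $\mathbb R^d$ with a smooth radial flat-top kernel and with the bandwidth chosen by least squares cross-validation. We show that, for every sample without ties, $\hat p_n$ is within $Cn^{-1/2}$ of the empirical measure uniformly over the unit ball of the Besov space $B^{d/2}_{21}$. This leads to an exact description of its plug-in property. For an $L^2$-bounded class $\mathcal F$, the central limit theorem in $\ell^\infty(\mathcal F)$ holds for all densities that are not band-limited if and only if the series defining the $B^{d/2}_{21}$-norm converges uniformly on $\mathcal F$. No smoothness of the density and no undersmoothing are required. Distribution functions on the line narrowly violate the condition. Their Kolmogorov error is $O_{\mathbb P}(n^{-1/2}\log n)$ if the density is also square integrable, and the logarithm is attained at every finite order of smoothness. For bounded densities with compact support, cross-validating one bandwidth per direction gives a uniform central limit theorem under mixed smoothness greater than $1/2$, in every dimension and orientation.

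**Mathematics subject classification** Primary: 62G07; Secondary: 60F17

**Keywords** Kernel density estimation · Cross-validation · Uniform central limit theorem · Plug-in property

## 1 Introduction

Suppose that $X_1,\dots,X_n$ is an i.i.d. sample from a law $\mathbb P$ on $\mathbb R^d$ with density $p_0$. Let $\mathbb P_n$ be the empirical measure, and consider the kernel estimator $p_{n,h}=\mathbb P_n*K_h$, where $K_h=h^{-d}K(\cdot/h)$. In the terminology of Bickel and Ritov [2], an estimator has the *plug-in property* if it converges to $p_0$ at the optimal rate and also estimates the integrals $\int f\,d\mathbb P$, $f\in\mathcal F$, efficiently. Giné and Nickl [7] obtained this property in the form of a uniform central limit theorem (UCLT),

$$\sqrt n\,(\mathbb P_n*K_h-\mathbb P)\rightsquigarrow_{\ell^\infty(\mathcal F)}\mathbb G, \tag{1}$$

where $\mathbb G$ is the $\mathbb P$-Brownian bridge. Their results cover bounded variation, Hölder, Sobolev and Besov classes when $p_0$ has smoothness $t$, the kernel has order greater than $t+d/2$, and $h\simeq n^{-1/(2t+d)}$.

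That bandwidth is optimal for the least favourable members of a smoothness class. For an individual density, the bandwidth minimizing the mean integrated squared error (MISE) can be of much larger order. It is this bandwidth that least squares cross-validation [4,15,17] imitates. So one may ask: *for which classes $\mathcal F$ does (1) hold when the bandwidth is tuned to the density at hand, and to nothing else?* The method of [7] bounds the bias by a power of $h$ given by the combined smoothness of $p_0$ and $f$. It does not answer this question, because a smoothness assumption provides no useful upper bound on the selected bandwidth.

Several data-driven estimators are known to satisfy a UCLT. Giné and Nickl [8,9] and Sriperumbudur [16] apply Lepski's method to those kernel estimators that lie in a small $\|\cdot\|_{\mathcal F}$-ball around $\mathbb P_n$. Closeness to $\mathbb P_n$ is thus imposed, for a class fixed in advance. Wavelet thresholding is treated in [10]. For cross-validation, Qiu, Luedtke and Carone [14] note the absence of efficiency guarantees for ordinary sieve estimators, and give such a guarantee for specially constructed series and very smooth functionals. With second order kernels, MISE-optimal bandwidths are already known to produce too much bias [11]. We therefore use a flat-top kernel [6,13], which has infinite order.

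Our first aim is to answer the question for the unmodified cross-validation rule. Put

$$b_j(f)=2^{jd/2}\|f_j\|_2 ,$$

where $f_j$ is the part of $f$ with frequencies in the $j$-th dyadic shell. For an $L^2$-bounded class $\mathcal F$, the cross-validated estimator is $\sqrt n$-consistent on $\mathcal F$ for all densities if and only if $\sum_jb_j(f)$ is bounded on $\mathcal F$. It satisfies (1) for all densities that are not band-limited if and only if this series converges uniformly on $\mathcal F$ (Theorems 2 and 3). Sufficiency extends to singular laws without atoms, whereas necessity already holds for infinitely differentiable densities. For square integrable densities that are not band-limited, the same estimator attains in probability the rate of the best bandwidth (Proposition 1).

The positive results rest on a deterministic inequality (Theorem 1). Cross-validation has preferred the selected bandwidth to all smaller ones, and this alone forces the discarded part of $\mathbb P_n$ to be no larger, in a weak norm, than sampling noise. No bound on the bias in terms of smoothness is needed.

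Our second aim is to apply the criterion to the classes studied in [7]. Sobolev balls of order $s>d/2$ satisfy it, but indicators of sets do not. On the line, Donsker's theorem fails for the cross-validated estimator of the uniform law, and for square integrable densities the worst possible loss is a factor $\log n$ (Theorem 4). In dimension $d>2$, the bounds in [7] for classes of sets miss the plug-in property by a power of $n$. For bounded densities with compact support, we show that cross-validating one bandwidth per direction leaves a loss of at most $(\log n)^d$ for parallelepipeds of bounded diameter. It also gives a UCLT under mixed smoothness $s>1/2$ (Theorem 5).

Section 2 fixes notation, Sect. 3 contains the general theorems, and Sect. 4 treats particular classes. The longer proofs are in Sect. 5.

## 2 Notation and definitions

We write $\mu f=\int f\,d\mu$ and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$. The empirical process is $\nu_n=\sqrt n(\mathbb P_n-\mathbb P)$. Convergence in law in $\ell^\infty(\mathcal F)$ is understood as in [19], with a tight limit. Lebesgue measure is $\lambda$, and $\|\cdot\|_q$ is the norm of $L^q=L^q(\mathbb R^d,\lambda)$. Throughout, $n\ge2$.

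The Fourier transform is $F\mu(u)=\int e^{iu\cdot x}d\mu(x)$. With $m=(2\pi)^{-d}\lambda$, Plancherel's identity reads $\|f\|_2^2=\int|Ff|^2dm$. Set

$$\varphi=F\mathbb P,\qquad Y_n=\sqrt n\,F\mathbb P_n,\qquad Z_n=F\nu_n=Y_n-\sqrt n\,\varphi .$$

We call $\mathbb P$ *band-limited* if $\varphi$ has compact support.

**Condition 1** *The $X_i$ are i.i.d. with a law $\mathbb P$ that has no atoms and is not band-limited.*

Let $B_r=\{|u|\le r\}$, $A_0=B_1$, and $A_j=B_{2^j}\setminus B_{2^{j-1}}$ for $j\ge1$. For $f\in L^2$, $\mathcal F\subset L^2$ and $r\ge0$, define

$$b_j(f)=2^{jd/2}\Big(\int_{A_j}|Ff|^2dm\Big)^{1/2},\qquad \tau_{\mathcal F}(r)=\sup_{f\in\mathcal F}\sum_{j\ge0:\,2^j>r}b_j(f).$$

The sum $\sum_jb_j(f)$ is an equivalent norm on $B^{d/2}_{21}(\mathbb R^d)$, see [18]. If it is finite, then $Ff$ is integrable and $f$ has a bounded continuous version. We denote the space of these versions by $\mathcal B$. For $f\in\mathcal B$ and any finite signed measure $\mu$,

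$$\mu f=\int Ff\,\overline{F\mu}\,dm. \tag{2}$$

For $f\in L^2$, we write $f^J$ for the element of $\mathcal B$ with Fourier transform $1_{B_{2^J}}Ff$.

Fix a nonincreasing $C^\infty$ function $\kappa:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Our kernel is the Schwartz function $K$ with $FK(u)=\kappa(|u|)$, and $k_h=FK_h=\kappa(h|\cdot|)$. Constants $C,c$ depend only on $d$ and $\kappa$. Constants $C',c'$ may also depend on $\mathbb P$ and on the class considered.

**Definition 1** The cross-validated bandwidth $\hat h$ is the smallest minimizer over $h>0$ of

$$CV(k_h)=\int p_{n,h}^2\,d\lambda-\frac2{n(n-1)}\sum_{i\ne l}K_h(X_i-X_l).$$

We put $\hat r=1/\hat h$, $\hat k=k_{\hat h}$, $\hat p_n=p_{n,\hat h}$ and $d\hat{\mathbb P}_n=\hat p_n\,d\lambda$.

A minimizer exists whenever the $X_i$ are distinct. Indeed, the criterion is continuous, and $h^dCV(k_h)$ tends to $\|K\|_2^2/n>0$ as $h\to0$ and to $\|K\|_2^2-2K(0)<0$ as $h\to\infty$.

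With $\gamma=n/(n-1)\in(1,2]$, the criterion has the familiar Fourier form

$$n\,CV(k)=\int\big[k^2|Y_n|^2-2\gamma k\,(|Y_n|^2-1)\big]dm. \tag{3}$$

Consequently,

$$n\,[CV(k')-CV(k)]=\int(k'-k)\big[2\gamma-(2\gamma-k-k')|Y_n|^2\big]dm. \tag{4}$$

Finally, $R_n=(1-\hat k)Y_n$ denotes the Fourier transform of $\sqrt n(\mathbb P_n-\hat{\mathbb P}_n)$. It vanishes on $B_{\hat r}$.

## 3 Uniform CLTs for the cross-validated estimator

### 3.1 The distance to the empirical measure

**Theorem 1** *For any distinct points $X_1,\dots,X_n$ and every $r>0$,*

$$\int_{B_r}|R_n|^2dm\le2^{d+2}\,m(B_r). \tag{5}$$

*Consequently, for every $f\in\mathcal B$,*

$$\sqrt n\,|\hat{\mathbb P}_nf-\mathbb P_nf|\le C\sum_{j:\,2^j>\hat r}b_j(f). \tag{6}$$

*Proof* We may assume $r>\hat r$. Apply (4) with $k=\hat k$ and $k'=k_{1/r}\ge k$. Since $CV(k)\le CV(k')$,

$$\int(k'-k)(2\gamma-k-k')|Y_n|^2dm\le2\gamma\int(k'-k)\,dm\le4m(B_{2r}).$$

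The integrand on the left is nonnegative. On $B_r$ we have $k'=1$, so there it is at least $(1-k)^2|Y_n|^2$. This proves (5). Inequality (6) follows from (2) and the Cauchy–Schwarz inequality on each $A_j$. □

For comparison, $E|Z_n|^2=1-|\varphi|^2$. Thus (5) gives $\mathbb P_n-\hat{\mathbb P}_n$, for every sample, the same order of bound that $\mathbb P_n-\mathbb P$ satisfies in mean.

### 3.2 Sufficient conditions

We need the analogue of (5) for the empirical process.

**Lemma 1** *For every law $\mathbb P$ and every $n$, the variable $M_n=\sup_{j\ge0}2^{-jd}\int_{B_{2^j}}|Z_n|^2dm$ satisfies $EM_n\le C$.*

*Proof* Let $\delta=2^{-j}$, and let $S_j(y)=\sum_Q\nu_n(y+Q)^2$, where $Q$ runs over the half-open dyadic cubes of side $\delta$. The Fourier transform of $1_{[0,\delta)^d}$ has modulus at least $c\delta^d$ on $B_{2^j}$. Hence, by Plancherel's identity,

$$c\,\delta^{2d}\int_{B_{2^j}}|Z_n|^2dm\le\int\nu_n\big(y+[0,\delta)^d\big)^2dy=\delta^d\int_{[0,1)^d}S_j(y)\,dy .$$

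It therefore suffices to bound $E\sup_jS_j(y)$ uniformly in $y$.

Write $i\sim_jl$ if $X_i$ and $X_l$ lie in the same cube $y+Q$ of side $2^{-j}$. Symmetrization with Rademacher variables $\varepsilon_i$ [19, Lemma 2.3.1] gives

$$E\sup_jS_j(y)\le4+\frac4n\,E\sup_j|U_j|,\qquad U_j=\sum_{i\ne l}\varepsilon_i\varepsilon_l1\{i\sim_jl\}.$$

Condition on the sample, and let $\mathcal G_j$ be generated by the products $\varepsilon_i\varepsilon_l$ with $i\sim_jl$. These $\sigma$-algebras decrease in $j$. Reversing all signs in one cube leaves the generators unchanged, so $E[\varepsilon_i\varepsilon_l\mid\mathcal G_j]=0$ if $i\not\sim_jl$. Thus $U_j=E[U_0\mid\mathcal G_j]$, and Doob's inequality yields $E\sup_jU_j^2\le4EU_0^2\le8n^2$. □

By (2), it follows that

$$|\nu_nf|\le\sqrt{M_n}\,\sum_jb_j(f),\qquad f\in\mathcal B. \tag{7}$$

**Theorem 2** *Let $\mathcal F\subset\mathcal B$ satisfy $\tau_{\mathcal F}(0)<\infty$.*

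(a) *For every atomless $\mathbb P$ and every $n$, we have $\sqrt n\,E\|\hat{\mathbb P}_n-\mathbb P\|_{\mathcal F}\le C\tau_{\mathcal F}(0)$.*

(b) *Let Condition 1 hold and assume that*

$$\lim_{r\to\infty}\tau_{\mathcal F}(r)=0. \tag{8}$$

*Then $\sqrt n\|\hat{\mathbb P}_n-\mathbb P_n\|_{\mathcal F}\to0$ almost surely, and*

$$\sqrt n\,(\hat{\mathbb P}_n-\mathbb P)\rightsquigarrow_{\ell^\infty(\mathcal F)}\mathbb G. \tag{9}$$

*Proof* Part (a) follows from (6), (7) and Lemma 1.

For (b), we first show that Condition 1 implies

$$\hat r\to\infty\quad\text{almost surely}. \tag{10}$$

Given $L$, choose $r>2L$ such that $\int_S|\varphi|^2dm>0$, where $S=B_r\setminus B_{2L}$. If $\hat r\le L$, then $\hat k=0$ on $S$, and (5) gives $\int_S|F\mathbb P_n|^2dm\le Cr^d/n$. The left side converges almost surely to $\int_S|\varphi|^2dm$, so this happens for only finitely many $n$. Hence (10) holds, and (6) gives

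$$\sqrt n\|\hat{\mathbb P}_n-\mathbb P_n\|_{\mathcal F}\le C\tau_{\mathcal F}(\hat r)\to0 .$$

It remains to see that $\mathcal F$ is $\mathbb P$-Donsker. For fixed $J$, the central limit theorem holds for $Z_n$ in the Hilbert space $L^2(B_{2^J},m)$. By (2), the process $f\mapsto\nu_nf^J$ is the image of $Z_n$ under a bounded linear map into $\ell^\infty(\mathcal F)$, so it is asymptotically tight. By (7),

$$\sup_nE\sup_{f\in\mathcal F}|\nu_n(f-f^J)|\le C\tau_{\mathcal F}(2^J)\to0\qquad(J\to\infty).$$

Hence $\nu_n$ is asymptotically tight [19, Theorem 1.5.6]. Its finite-dimensional distributions converge because the functions in $\mathcal F$ are bounded. □

### 3.3 The integrated squared error

To obtain the plug-in property, we must also show that $\hat p_n$ estimates the density at the best rate. Results of this type are well known, even with asymptotic constant one; see Stone [17] and Dalelane [5] for bounded densities and other families of kernels. We give a short argument for our kernel, in the spirit of the theory of ordered smoothers [12]. Inequality (11) below will also be needed for the necessity results.

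We have $\int k_{1/r}\,dm=\alpha r^d$ and $\int k_{1/r}(2-k_{1/r}/2)\,dm=\alpha'r^d$ for constants $\alpha'<2\alpha$. Fix $\epsilon\in(0,1)$ such that $(1+\epsilon)^2\alpha'<2\alpha$, and define

$$V(r)=\int_{B_r}|Z_n|^2dm,\qquad\Delta_n=\sup_{r\ge0}\,[V(r)-(1+\epsilon)m(B_r)].$$

**Lemma 2** *There is a constant $C_1$, depending only on $d$ and $\kappa$, such that for all samples without ties and all $r>0$,*

$$\hat r^d\le C_1\Big(r^d+\Delta_n+n\int_{r<|u|\le2\hat r}|\varphi|^2dm\Big). \tag{11}$$

*Moreover,*

$$\int|\hat kY_n-\sqrt n\varphi|^2dm\le C\Big(r^d+\Delta_n+n\int_{|u|>r}|\varphi|^2dm\Big). \tag{12}$$

*Proof* For (11) we may assume $\hat r>r$. Apply (4) with $k=k_{1/r}\le k'=\hat k$, and divide by $\gamma\le2$. This gives

$$2\alpha(\hat r^d-r^d)\le\int(k'-k)(2-k'/2)|Y_n|^2dm .$$

The weight on the right is at most $2$ and vanishes outside $\{r<|u|\le2\hat r\}$. It is also at most $w=k'(2-k'/2)$, which is a nonincreasing function of $|u|$ bounded by $2$. Integrating over the level sets of $w$ gives

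$$\int w|Z_n|^2dm\le(1+\epsilon)\alpha'\hat r^d+2\Delta_n .$$

Since $|Y_n|^2\le(1+\epsilon)|Z_n|^2+(1+\epsilon^{-1})n|\varphi|^2$, inequality (11) follows from the choice of $\epsilon$.

For (12), use $\hat kY_n-\sqrt n\varphi=Z_n-R_n$ on $B_r$, and the bound $\hat k|Z_n|+\sqrt n|\varphi|$ outside $B_r$. The left side of (12) is then at most

$$2\int_{B_r}|R_n|^2dm+2V(\max(r,2\hat r))+2n\int_{|u|>r}|\varphi|^2dm .$$

Now apply (5), (11) and the definition of $\Delta_n$. □

**Lemma 3** *If $\mathbb P$ has a density $p_0\in L^2$, then $\Pr\{\Delta_n>x\}\le C\|p_0\|_2^2/x$ for all $x>0$.*

*Proof* Fix $r$. Let $T=m(B_r)$ and $D(x)=\int_{B_r}e^{iu\cdot x}dm(u)$, so that $\|D\|_2^2=T$. Then $V(r)=n^{-1}\sum_{i,l}\Gamma(X_i,X_l)$, where

$$\Gamma(x,y)=D(x-y)-D*p_0(x)-D*p_0(y)+ED(X_1-X_2).$$

The off-diagonal part is a degenerate $U$-statistic. Its variance is at most $2ED(X_1-X_2)^2\le2T\|p_0\|_2^2$, because the density of $X_1-X_2$ is bounded by $\|p_0\|_2^2$. The diagonal part is uncorrelated with it and has variance at most $4\|D*p_0\|_\infty^2/n\le2T\|p_0\|_2^2$. Thus $\operatorname{Var}V(r)\le4T\|p_0\|_2^2$, while $EV(r)\le T$.

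Let $(1+\eta)^2=1+\epsilon$, and choose $r_i$ with $m(B_{r_i})=T_i=x(1+\eta)^{i-1}$, $i\ge0$. If $V(r_i)\le(1+\eta)T_i$ for all $i$, then $\Delta_n\le x$ by monotonicity of $V$. By Chebyshev's inequality, the probability that this fails is at most $\sum_i4\|p_0\|_2^2/(\eta^2T_i)$. □

Write $\operatorname{MISE}(k)$ for the MISE of the estimator whose Fourier transform is $kF\mathbb P_n$.

**Proposition 1** *If $\mathbb P$ has a density $p_0\in L^2$, then for all $x\ge1$,*

$$\Pr\Big\{\|\hat p_n-p_0\|_2^2>C\Big(\inf_{h>0}\operatorname{MISE}(k_h)+\frac{x\|p_0\|_2^2}n\Big)\Big\}\le\frac Cx .$$

*If Condition 1 also holds, then $\|\hat p_n-p_0\|_2^2=O_{\mathbb P}(\inf_h\operatorname{MISE}(k_h))$.*

*Proof* For $0\le k\le1$,

$$\begin{aligned}n\operatorname{MISE}(k)&=\int k^2(1-|\varphi|^2)\,dm+n\int(1-k)^2|\varphi|^2dm\\&\ge\int k^2dm+n\int_{\{k=0\}}|\varphi|^2dm-\|p_0\|_2^2 .\end{aligned} \tag{13}$$

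The first claim follows from (13), Lemma 3 and (12) with $r=2/h$. Under Condition 1, (13) also shows that $n\inf_h\operatorname{MISE}(k_h)\to\infty$, which gives the second claim. □

### 3.4 Necessary conditions

Neither hypothesis on $\mathcal F$ in Theorem 2 can be weakened among $L^2$-bounded classes. Call $\mathbb P$ *smooth* if it satisfies Condition 1 and has a positive density with bounded derivatives of all orders.

**Theorem 3** *Let $\mathcal F$ be a bounded subset of $L^2$.*

(a) *If $\tau_{\mathcal F}(0)=\infty$, then there is a smooth $\mathbb P$ for which $\sqrt n\|\hat{\mathbb P}_n-\mathbb P\|_{\mathcal F}\to\infty$ in probability along a subsequence.*

(b) *If (8) fails, then there is a smooth $\mathbb P$ for which (9) fails.*

The proof is in Sect. 5.2. In particular, for a single $f\in L^2$, the estimator $\int f\hat p_n$ is $\sqrt n$-consistent for all smooth laws if and only if $f\in B^{d/2}_{21}$.

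*Remark 1 (The MISE-optimal bandwidth)* For $p_0\in L^2$, one may replace $\hat h$ by a minimizer $h_n^*$ of the exact MISE. Since $E\,CV(k)=\operatorname{MISE}(k)-\|p_0\|_2^2$, identity (4) holds for the MISE with $1+(n-1)|\varphi|^2$ in place of $|Y_n|^2$. The proof of Theorem 1 then gives

$$n\int_{B_r}(1-k_{h^*_n})^2|\varphi|^2dm\le Cr^d .$$

Hence (10) holds, and (5) holds at $r=2^j$ with constant $C(1+M_n)$. The proof of (11) applies with $\Delta_n=0$. No other properties of $\hat h$ enter the proofs of (9), Theorem 3 and Theorem 4 below. These results therefore hold for $h_n^*$ as well.

*Remark 2* Band-limited laws must be excluded from (9). For such a law, (11) and Lemma 3 give $\hat r=O_{\mathbb P}(1)$. If $f\ne0$ has only very high frequencies, then $\hat{\mathbb P}_nf=\mathbb Pf=0$ with probability close to one, although $\mathbb Gf$ is not degenerate. Theorem 2a still applies.

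## 4 Application of Theorems 1–3 to particular classes

### 4.1 Sobolev, Hölder and Besov classes

1. *Sobolev classes.* For a ball $\mathcal F$ in $W_2^s(\mathbb R^d)$ with $s>d/2$, the Cauchy–Schwarz inequality gives $\tau_{\mathcal F}(r)\le C'r^{d/2-s}$ for $r\ge1$. So (9) holds under Condition 1 alone. If $p_0\in L^2$, the estimator simultaneously attains the rate of the best bandwidth for $p_0$. In [7, Theorem 7], the bandwidth is tied to a smoothness index of $p_0$.

2. *Hölder classes.* A bounded subset of $\mathsf C^s(\mathbb R^d)$, $s>d/2$, whose members vanish outside a fixed ball is bounded in $W_2^{s'}$ for $d/2<s'<s$. The same conclusion follows.

3. *The classes $\mathcal U^s_{11}$.* Let $\mathcal F$ be the unit ball of $B^s_{11}(\mathbb R)$, $s>1/2$, as in [7, Theorem 10]. This space embeds in $B^{s-1/2}_{21}$. On the other hand, if $\psi\ne0$ is a Schwartz function with $F\psi$ supported in $\{1/2<|u|<1\}$, then the functions $2^{j(1-s)}\psi(2^j\cdot)$ are bounded in $B^s_{11}$ and have $b_j=2^{j(1-s)}\|\psi\|_2$. There are therefore three cases:
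   - For $s>1$, the UCLT holds under Condition 1.
   - For $s=1$, the estimator is $\sqrt n$-consistent for every atomless law, but the UCLT fails for some smooth law, although the class is uniform Donsker.
   - For $s<1$, even $\sqrt n$-consistency fails for some smooth law.

### 4.2 The distribution function

Let $d=1$, and let $H$, $H_n$ and $\hat H_n$ be the distribution functions of $\mathbb P$, $\mathbb P_n$ and $\hat{\mathbb P}_n$. With the minimax bandwidth, Donsker's theorem holds for all $p_0\in\mathsf C^t(\mathbb R)$ [7, Corollary 2]. Cross-validation behaves differently.

**Theorem 4** (a) *If Condition 1 holds and $p_0\in L^2$, then $\sqrt n\|\hat H_n-H\|_\infty=O_{\mathbb P}(\log n)$.*

(b) *For every $t\in\mathbb N$, there are $c'>0$ and a density $p_0\in\mathsf C^t(\mathbb R)$ satisfying Condition 1 such that, along a subsequence,*

$$\Pr\{\sqrt n\,|\hat H_n(0)-H(0)|\ge c'\log n\}\to1 .$$

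(c) *If $\mathbb P$ is uniform on $[0,1]$, then $\sqrt n(\hat H_n-H)$ does not converge in law in $\ell^\infty(\mathbb R)$ to the Brownian bridge.*

*Proof* Write

$$\hat H_n-H=(H_n-H)*K_{\hat h}+(H*K_{\hat h}-H). \tag{14}$$

The first term is bounded by $\|K\|_1\|H_n-H\|_\infty=O_{\mathbb P}(n^{-1/2})$. For $p_0\in L^2$, the second is given by

$$(H*K_{\hat h}-H)(x)=\int(1-\hat k(u))\,\varphi(u)\,\frac{e^{-iux}}{iu}\,dm(u). \tag{15}$$

Indeed, the integrand is integrable, both sides vanish at infinity, and they have the same distributional derivative.

(a) By (10) we may assume $\hat r\ge1$, so that $A_0$ does not contribute to (15). Since $\sqrt n(1-\hat k)|\varphi|\le|R_n|+|Z_n|$, inequality (5) and the definition of $M_n$ give

$$\sqrt n\int_{A_j}(1-\hat k)\frac{|\varphi|}{|u|}\,dm\le C(1+\sqrt{M_n}),\qquad j\ge1. \tag{16}$$

There are $O(\log n)$ shells meeting $B_n$. By the Cauchy–Schwarz inequality, the corresponding integral over $|u|>n$ is at most $\|p_0\|_2$. This proves (a).

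(b) This is proved in Sect. 5.3.

(c) Here $|\varphi(u)|\le2/|u|$, so (11) with $r=\sqrt n$ and Lemma 3 give $\hat r=O_{\mathbb P}(\sqrt n)$. The function

$$\Lambda(x)=\int(x-y)_+K(y)\,dy-x_+$$

is not identically zero, because its first term is smooth. Fix $x$ with $\Lambda(x)\ne0$. By dominated convergence, $(H*K_h-H)(hx)=h(\Lambda(x)+o(1))$ as $h\to0$.

The first term of (14), evaluated at $\hat hx$, is $o_{\mathbb P}(n^{-1/2})$. This holds because $\hat h\to0$, while $\sqrt n(H_n-H)$ is bounded in probability, asymptotically equicontinuous, and zero at the origin. Hence

$$\sqrt n(\hat H_n-H)(\hat hx)=\sqrt n\,\hat h\,(\Lambda(x)+o_{\mathbb P}(1))+o_{\mathbb P}(1).$$

This does not tend to zero in probability, as convergence to the Brownian bridge would require. □

### 4.3 Sets and rough functions in higher dimensions

The indicator of a set $A$ with $0<\lambda(A)<\infty$ has no continuous version. By Theorem 3, there is therefore a smooth law under which $\hat{\mathbb P}_n(A)$ is not $\sqrt n$-consistent. We give two positive results.

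The first shows that this failure depends on the position of the set relative to the density. For $g=(a,O,y)\in[1,2]\times O(d)\times\mathbb R^d$, put $f_g(x)=f(aO(x-y))$. Let $d\pi=da\,dO\,dy$, where $dO$ is the Haar probability measure. Averaging a Fourier transform over rotations and dilations is a device from discrepancy theory [1].

**Proposition 2** *Let Condition 1 hold and let $f\in L^2$ be any Borel function. Then, almost surely,*

$$n\int|(\hat{\mathbb P}_n-\mathbb P_n)f_g|^2d\pi(g)\le C\int_{|u|>\hat r/4}|Ff|^2dm\to0 .$$

*Hence $g\mapsto\sqrt n(\hat{\mathbb P}_n-\mathbb P)f_g$ converges in law in $L^2(\pi)$ to the same Gaussian limit as $g\mapsto\nu_nf_g$.*

*Proof* By Plancherel's identity in $y$, the left side equals $\int W|R_n|^2dm$, where

$$W(u)=\iint a^{-2d}|Ff(Ou/a)|^2da\,dO\le C|u|^{-d}\int_{|u|/2\le|v|\le|u|}|Ff(v)|^2dm(v).$$

The last bound follows by passing to polar coordinates. Apply (5) on each shell $\{2^{j-1}<|u|\le2^j\}$ with $j\in\mathbb Z$ and $2^j>\hat r$, sum over $j$, and use (10). Finally, $g\mapsto f_g(x)$ has norm at most $\|f\|_2$ in $L^2(\pi)$ for every $x$, so the Hilbert space central limit theorem applies to $\nu_n$. □

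The second result uses a larger family of kernels. More competitors in the minimization give more inequalities of the form (5), and therefore a larger class of functions.

Let $d\ge2$. Write $m=\int m_\theta\,d\theta$, where $d\theta$ is the uniform probability on the unit sphere and $m_\theta$ is the measure on the ray $\{\rho\theta:\rho>0\}$ with $m_\theta(B_r)=m(B_r)$. For an even measurable function $h(\cdot)>0$ on the sphere, put

$$k_{h(\cdot)}(\rho\theta)=\kappa(\rho h(\theta)).$$

The criterion (3) can be minimized separately on each ray.

**Definition 2** Let $N_n=n^{\log n}$. Let $\tilde h(\theta)$ be the smallest minimizer over $h\ge1/N_n$ of the right side of (3), with $k=k_h$ and with $m_\theta$ in place of $m$. The directional estimator $\tilde p_n$ is defined by $F\tilde p_n=k_{\tilde h(\cdot)}F\mathbb P_n$.

The minimizer exists because the criterion is continuous and tends to zero from below as $h\to\infty$. It is even in $\theta$, so $\tilde p_n$ is real. This is a kernel estimator with a data-driven kernel, which is square integrable but need not be integrable. We write $\tilde{\mathbb P}_nf=\int f\tilde p_n\,d\lambda$ for $f\in L^2$.

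For $s>1/2$, let $w(u)=\prod_{i=1}^d(1+u_i^2)^{-s}$ and $w_O(u)=w(Ou)$. Define

$$\mathcal M_s=\Big\{f\in L^2\text{ continuous}:\ \int|Ff|^2w_O^{-1}\,dm\le1\text{ for some }O\in O(d)\Big\}.$$

This is the union, over all orientations, of the unit balls of dominating mixed smoothness $s$. Up to a fixed factor, it contains every localized ridge function $e^{-|x|^2}\psi(\theta\cdot x)$ with $\psi$ in the unit ball of $W_2^s(\mathbb R)$. For $s<d/2$ it is unbounded in $B^{d/2}_{21}$, so by Theorem 3 the scalar rule is not always $\sqrt n$-consistent on it.

**Theorem 5** *Let $\mathbb P$ have a bounded density $p_0$ with compact support.*

(a) *With the infimum taken over even measurable functions $h(\cdot)\ge2/N_n$,*

$$E\|\tilde p_n-p_0\|_2^2\le C\inf_{h(\cdot)}\operatorname{MISE}(k_{h(\cdot)})+C'/n .$$

(b) *For every $s>1/2$, we have $\sqrt n(\tilde{\mathbb P}_n-\mathbb P)\rightsquigarrow_{\ell^\infty(\mathcal M_s)}\mathbb G$.*

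(c) *If $\mathcal C$ is the class of all parallelepipeds with diameter bounded by a fixed constant, then $\sqrt n\|\tilde{\mathbb P}_n-\mathbb P\|_{\mathcal C}=O_{\mathbb P}((\log n)^d)$.*

The proof is in Sect. 5.4. We do not claim that the exponent $d$ in (c) is optimal.

## 5 Remaining proofs

### 5.1 Perturbations that cross-validation ignores

Let $\epsilon_0=(2^{d+2}C_1)^{-1}$ and $c_0=(\epsilon_0/2^{d+1})^{1/2}$, with $C_1$ from Lemma 2. Call a real Schwartz function $v\ne0$ *admissible* if $Fv$ has compact support and

$$\int_{B_r}|Fv|^2dm\le\epsilon_0r^d\qquad\text{for all }r>0 .$$

Fix a density $q$ with $Fq$ supported in $B_1$ and $q(x)\ge c(1+|x|)^{-d-1}$. For example, convolve a multiple of $(1+|x|)^{-d-1}$ with $\psi^2$, where $\psi$ is a real Schwartz function with $\|\psi\|_2=1$ and $F\psi$ supported in $B_{1/2}$. All derivatives of $q$ are bounded.

We use a gliding hump construction. Start with $\Omega_0=n_0=1$. At step $l\ge1$ choose, in this order:

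- an integer $J_l\ge1$ with $2^{J_l}\ge l\,\Omega_{l-1}$;
- an admissible $v_l$ and a number $\Omega_l$ such that $Fv_l$ is supported in $\{2^{J_l}<|u|\le\Omega_l\}$;
- an integer $n_l$ such that

$$n_l\ge2n_{l-1},\qquad|v_l|\le2^{-l-1}\sqrt{n_l}\,q,\qquad\sqrt{n_{l-1}}\,\|v_l\|_2\le2^{-l}\sqrt{n_l}. \tag{17}$$

**Lemma 4** *For any such choices, $p_0=q+\sum_ln_l^{-1/2}v_l$ is a bounded positive density satisfying Condition 1. At sample size $n_l$, the event $E_l=\{2\hat r\le2^{J_l}\}$ has probability tending to one as $l\to\infty$. Moreover,*

$$\sum_{i>l}\sqrt{n_l/n_i}\,\|v_i\|_2\le2^{-l}. \tag{18}$$

*Proof* By (17), $q/2\le p_0\le3q/2$, and (18) holds. Also $\int v_l=Fv_l(0)=0$, so $p_0$ is a density. The Fourier transforms of its summands have disjoint supports that move to infinity, so it is not band-limited.

Apply (11) with $n=n_l$ and $r=\Omega_{l-1}$. By admissibility,

$$n_l\int_{r<|u|\le2\hat r}|\varphi|^2dm\le\sum_{i\ge l}\frac{n_l}{n_i}\,\epsilon_0(2\hat r)^d\le\frac{\hat r^d}{2C_1}.$$

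Hence $\hat r^d\le2C_1(\Omega_{l-1}^d+\Delta_{n_l})$. By Lemma 3, $\hat r=O_{\mathbb P}(\Omega_{l-1})=o_{\mathbb P}(2^{J_l})$. □

**Lemma 5** *Let $f\in L^2$, $J\ge0$ and $0<A<\sum_{j>J}b_j(f)$. Then there is an admissible $v$, with $Fv$ supported in $\{|u|>2^J\}$, such that $\int fv=c_0A$.*

*Proof* Choose $J'$ with $\sum_{J<j\le J'}b_j(f)>A$. For each of these $j$, take a smooth $e_j$ supported in the interior of $A_j$, with $e_j(-u)=\overline{e_j(u)}$ and unit norm in $L^2(m)$. By density, $e_j$ can be chosen so that $\int Ff\,\overline{e_j}\,dm$ is arbitrarily close to $2^{-jd/2}b_j(f)$.

Put $Fv=c_0\sum_j2^{jd/2}e_j$. If the approximations are close enough, then $\int fv\ge c_0A$. Moreover,

$$\int_{B_r}|Fv|^2dm\le c_0^2\sum_{j:\,2^{j-1}<r}2^{jd}\le2^{d+1}c_0^2r^d=\epsilon_0r^d .$$

Multiplying $v$ by a suitable factor in $(0,1]$ completes the proof. □

### 5.2 Proof of Theorem 3

At step $l$ we shall select $f_l\in\mathcal F$ and a number $a_l$ with $0<a_l<\sum_{j>J_l}b_j(f_l)$. Lemma 5 then provides $v_l$ with $\int f_lv_l=c_0a_l$. We take $n_l$ so large that (17) holds and all derivatives of $n_l^{-1/2}v_l$ up to order $l$ are bounded by $2^{-l}$. The resulting law is smooth.

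Let $n=n_l$, $J=J_l$ and $T_l=\sqrt n(\hat{\mathbb P}_n-\mathbb P)f_l$. On $E_l$, the function $F\hat p_n$ is supported in $B_{2^J}$. By (18) and the $L^2$-boundedness of $\mathcal F$, we therefore have, on $E_l$,

$$T_l=\nu_nf_l^J+\sqrt n(\hat{\mathbb P}_n-\mathbb P_n)f_l^J-c_0a_l+O(2^{-l}). \tag{19}$$

The first term is centered, with variance at most $\|p_0\|_\infty\sup_{\mathcal F}\|f\|_2^2$. By (6), the second is bounded in absolute value by

$$C\sum_{j\le J_l,\ 2^j>\hat r}b_j(f_l). \tag{20}$$

(a) We have $\sum_{j\le J}b_j(f)\le C'2^{Jd/2}$ on $\mathcal F$. Thus $\tau_{\mathcal F}(0)=\infty$ implies $\tau_{\mathcal F}(2^J)=\infty$ for every $J$, and we can take $a_l=l\,2^{J_ld/2}$. Since (20) is at most $C'2^{J_ld/2}$, (19) shows that $|T_l|\to\infty$ in probability.

(b) By (a), we may assume $\tau_{\mathcal F}(0)<\infty$. As (8) fails, there are $a>0$ and $g_i\in\mathcal F$ with $\sum_{j>i}b_j(g_i)>a$. Passing to a subsequence, which preserves this property, we may assume that $b_j(g_i)\to\beta_j$ for every $j$. By Fatou's lemma, $\sum_j\beta_j<\infty$.

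At step $l$, take $a_l=a$ and $f_l=g_i$, with $i\ge J_l$ so large that $\sum_{j\le J_l}|b_j(g_i)-\beta_j|\le1/l$. Then (20) is at most $C(1/l+\sum_{2^j>\hat r}\beta_j)$, which tends to zero by (10). Hence

$$T_l=\nu_{n_l}f_l^{J_l}-c_0a+o_{\mathbb P}(1).$$

Centered variables with bounded variances are tight and uniformly integrable. So $(T_l)$ is tight, and each of its limit laws has mean $-c_0a\ne0$.

Suppose now that (9) holds. Evaluations are $1$-Lipschitz on $\ell^\infty(\mathcal F)$, so the bounded Lipschitz distance between the laws of $T_l$ and $\mathbb Gf_l$ tends to zero [19, Sect. 1.12]. Every limit law of $(T_l)$ is then symmetric, which is a contradiction. □

### 5.3 Proof of Theorem 4b

In the construction of Sect. 5.1, take a large integer $\Omega_l$, put $n_l=\Omega_l^{2t+4}$, and define

$$Fv_l(u)=ic_0\operatorname{sgn}(u)\big[\kappa(2|u|/\Omega_l)-\kappa(2^{-J_l-1}|u|)\big].$$

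The bracket takes values in $[0,1]$, is supported in $\{2^{J_l+1}\le|u|\le\Omega_l\}$, and equals one on $\{2^{J_l+2}\le|u|\le\Omega_l/2\}$. In particular, $v_l$ is real and admissible.

Fourier inversion gives

$$\|v_l\|_2\le C\Omega_l^{1/2},\qquad\max_{0\le j\le t}\|v_l^{(j)}\|_\infty\le C\Omega_l^{t+1},\qquad x^2|v_l(x)|\le\int|(Fv_l)''|\,dm\le C .$$

Together with $\|v_l\|_\infty\le C\Omega_l$, the last bound gives $|v_l|\le C\Omega_lq$. So for $\Omega_l$ large enough, (17) holds, the $\mathsf C^t$-norm of $n_l^{-1/2}v_l$ is at most $2^{-l}$, and $\log\Omega_l\ge lJ_l$. Then $p_0\in\mathsf C^t(\mathbb R)$.

Take $n=n_l$ and $x=0$ in (15), multiply by $\sqrt n$, and work on $E_l\cap\{\hat r\ge1\}$. By (16), the frequencies $|u|\le2^{J_l}$ contribute $O_{\mathbb P}(J_l)$. By (18) and the Cauchy–Schwarz inequality, the frequencies $|u|>\Omega_l$ contribute $O(2^{-l})$. In between, $\hat k=0$, and the contribution is

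$$\int\frac{Fv_l(u)}{iu}\,dm(u)\ge\frac{c_0}\pi\log\big(2^{-J_l-3}\Omega_l\big).$$

Since $J_l=o(\log\Omega_l)$ and $\log\Omega_l=(\log n_l)/(2t+4)$, the claim follows from (14). □

### 5.4 Proof of Theorem 5

Put $N=N_n$, $\tilde r=1/\tilde h$ and $\tilde R_n=(1-k_{\tilde h(\cdot)})Y_n$. The proofs of (5) and Lemma 2 use only identity (4) and the values $m(B_r)$. They therefore apply on each ray, with $m_\theta$ in place of $m$, for all $r\le N$. In Lemma 2, $\Delta_n$ is replaced by

$$\Delta_{n,\theta}=\sup_{r\le2N}\,[V_\theta(r)-(1+\epsilon)m(B_r)],\qquad V_\theta(r)=\int_{B_r}|Z_n|^2dm_\theta .$$

Integrating the ray version of (5) over level sets and then over $\theta$, we obtain

$$\int_{B_N}W|\tilde R_n|^2dm\le2^{d+2}\int_{B_N}W\,dm \tag{21}$$

for every $W\ge0$ that is nonincreasing along each ray.

**Part (a).** We first show that $E\Delta_{n,\theta}\le C'$, uniformly in $n$ and $\theta$. We use the following consequence of Bousquet's version of Talagrand's inequality [3]. If $S$ is the supremum of $|\nu_nf|$ over a countable class with $|f|\le U$ and $\mathbb Pf^2\le\sigma^2$, then for all $\delta,x>0$,

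$$\Pr\{S>(1+\delta)ES+\sigma\sqrt{2x}+C_\delta Ux/\sqrt n\}\le e^{-x}.$$

The variable $S=V_\theta(r)^{1/2}$ has this form, with

$$f(x)=\operatorname{Re}\int_{B_r}v(u)e^{iu\cdot x}dm_\theta(u)$$

and $v$ in a countable dense subset of the unit ball of $L^2(B_r,m_\theta)$. With $T=m(B_r)$, we have $ES\le\sqrt T$ and can take $U=\sqrt T$. The densities of $\theta\cdot X_1$ are bounded uniformly in $\theta$, so Plancherel's identity on the line allows $\sigma^2=C'r^{d-1}$.

Let $(1+\eta)^2=1+\epsilon$. Taking $\delta$ small and $x=c'\min(r,\sqrt n)$ with $c'$ small, we get

$$\Pr\{V_\theta(r)>(1+\eta)T\}\le e^{-c'\min(r,\sqrt n)}.$$

Also $EV_\theta(r)^2\le CT^2$, because $E|Z_n(u)|^4\le C$. Put $r_i=(1+\eta)^{i/d}$. By monotonicity of $V_\theta$,

$$\Delta_{n,\theta}\le V_\theta(1)+\sum_{i\ge1:\,r_{i-1}\le2N}V_\theta(r_i)\,1\{V_\theta(r_i)>(1+\eta)m(B_{r_i})\}.$$

By the Cauchy–Schwarz inequality, the expectation of the right side is at most

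$$C+C\sum_{i\ge1}r_i^de^{-c'r_i/2}+CN^de^{-c'\sqrt n/2}\le C'.$$

Now apply the ray version of (12) with $r=2/h(\theta)$, integrate over $\theta$, and take expectations. Since $\int k_{h(\cdot)}^2dm=\|K\|_2^2\int h(\theta)^{-d}d\theta$, comparison with (13) proves (a).

**Part (b).** By the Cauchy–Schwarz inequality,

$$n\|\tilde{\mathbb P}_n-\mathbb P_n\|_{\mathcal M_s}^2\le\sup_O\int w_O|\tilde R_n|^2dm .$$

Since $|\tilde R_n|^2\le n$, the region $|u|>N$ contributes at most $C'nN^{1-2s}\to0$.

On $B_N$, note that $\tilde R_n(\rho\theta)=0$ for $\rho\le\tilde r(\theta)$. We may therefore replace $w_O$ by

$$W(\rho\theta)=w_O\big(\max(\rho,\tilde r(\theta))\,\theta\big).$$

This function is nonincreasing along rays, and it is bounded both by $w_O$ and by $(1+\tilde r(\theta)^2)^{-s}$. By (21), for any $L$, the contribution of $B_N$ is at most

$$C\int_{|u|>L}w\,dm+C\,m(B_L)\int(1+\tilde r(\theta)^2)^{-s}d\theta .$$

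As $\mathbb P$ has compact support, $\rho\mapsto\varphi(\rho\theta)$ is analytic and vanishes on no interval. The proof of (10) then shows that, almost surely, $\tilde r(\theta)\to\infty$ for every $\theta$. Letting first $n$ and then $L$ tend to infinity gives $\sqrt n\|\tilde{\mathbb P}_n-\mathbb P_n\|_{\mathcal M_s}\to0$ almost surely.

It remains to show that $\mathcal M_s$ is $\mathbb P$-Donsker. As in the proof of Theorem 2, it suffices to bound the high-frequency part of $\nu_n$ uniformly in $n$. We have

$$\sup_{f\in\mathcal M_s}|\nu_n(f-f^J)|\le\sup_O\|Z_n(O^\top\cdot)\|_{\mathbb H},\qquad\mathbb H=L^2(\{|u|>2^J\},w\,dm).$$

Fix $0<\beta<\min(1,s-1/2)$. Then $\zeta_J^2=\int_{|u|>2^J}|u|^{2\beta}w\,dm\to0$. For $x$ in the support of $\mathbb P$,

$$\|e^{iu\cdot Ox}\|_{\mathbb H}\le\zeta_J,\qquad\|e^{iu\cdot Ox}-e^{iu\cdot O'x}\|_{\mathbb H}\le C'\zeta_J\|O-O'\|^\beta .$$

By the bounded differences inequality, the norm of a normalized sum of centered i.i.d. Hilbert space valued variables bounded by $b$ has subgaussian norm at most $Cb$. So the process $O\mapsto\|Z_n(O^\top\cdot)\|_{\mathbb H}$ has increments of subgaussian norm at most $C'\zeta_J\|O-O'\|^\beta$. The covering numbers of $O(d)$ grow polynomially, and chaining [19, Corollary 2.2.5] bounds the expected supremum by $C'\zeta_J$. This proves (b).

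**Part (c).** Let $Q\in\mathcal C$ have edge vectors $e_1,\dots,e_d$. Then

$$|F1_Q(u)|\le W_Q(u):=\lambda(Q)\prod_{i=1}^d\min(1,2/|e_i\cdot u|),$$

and $W_Q$ is nonincreasing along rays. The substitution $t_i=e_i\cdot u$ gives $\int_{B_{2n}}W_Q\,dm\le C'(\log n)^d$, uniformly in $Q$.

Put $f=1_Q*K_{1/n}$, and let $n$ be so large that $2n\le N$. By the Cauchy–Schwarz inequality and (21) with $W=W_Q1_{B_{2n}}$,

$$\sqrt n\,|(\tilde{\mathbb P}_n-\mathbb P_n)f|\le\int_{B_{2n}}W_Q|\tilde R_n|\,dm\le C'(\log n)^d .$$

Since $\mathcal C$ is a translation invariant VC class, $|\nu_nf|\le\|K\|_1\|\nu_n\|_{\mathcal C}=O_{\mathbb P}(1)$.

Finally, $\lambda(Q\triangle(Q+y))\le C'|y|$ on $\mathcal C$, so Minkowski's inequality gives $\|1_Q-f\|_2\le C'n^{-1/2}$. Hence

$$\sqrt n\,|(\tilde{\mathbb P}_n-\mathbb P)(1_Q-f)|\le C'\|\tilde p_n-p_0\|_2,$$

which is $O_{\mathbb P}(1)$ by (a). Adding the three bounds completes the proof. □
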